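# On the Domain of Success of Relaxation Labeling Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**—Relaxation labeling stops at consistent labelings, but a consistent labeling may be wrong. This paper determines the constraints for which compatibilities can be designed to make substantially wrong labelings unstable. The processes considered use one table of symmetric compatibilities for each kind of constraint, on every graph. They read the answer at a node from the weights at that node and a shared random seed.

We ask that on every satisfiable problem, all stable labelings satisfy, in expectation, all but a fraction ε of the constraints. For a finite set of relations, this can be achieved for every ε > 0 if and only if the relations have bounded width, that is, if and only if discrete relaxation of some fixed order decides satisfiability. Pairwise compatibilities suffice, with a number of auxiliary objects that depends on ε. With nonlinear supports, four real numbers for each label and each permitted tuple suffice, regardless of ε and of the size of the problem. In both cases the standard updating formula, with a small step, converges to a stable labeling from almost every initial labeling. No rate is claimed.

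For every other finite set of relations, a single satisfiable problem has a substantially wrong stable labeling under every such process. For graded constraints, the best linear guarantees for consistent labelings and for stable labelings are those of the basic linear and semidefinite relaxations, respectively.

**Index Terms**—Bounded width, consistency, constraint satisfaction, local maxima, relaxation labeling, semidefinite programming.

## MOTIVATION

A relaxation labeling process seeks a global interpretation through local adjustments. Hummel and Zucker [12] explained where such a process stops. Its stopping points solve a variational inequality, and when the compatibilities are symmetric it reaches them by climbing a functional, the average local consistency. Their purpose was to give applications a "predictable domain of success," so that a designer could tell whether a failure lies in the design or in the method.

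Their theory takes the compatibilities as given, and so leaves that question open. A designer begins with constraints, and is free to enlarge the label sets, add auxiliary objects, and choose supports of any order. If the process settles on a wrong answer, a better design might remove the trap. We would like to know when a better design exists.

The corresponding question for discrete relaxation has been answered. The constraints that can be handled by discarding locally unsupported labels, or tuples of labels, are said to have bounded width [8], and Barto and Kozik characterized them [3]. We show that continuous relaxation with symmetric compatibilities, in the sense made precise below, has exactly the same domain. This is not a matter of simulation. Discrete relaxation of higher order keeps a list for every small set of nodes, however far apart they lie. Our process keeps a fixed amount of information at each node and each constraint, communicates only along the given graph, and may start almost anywhere.

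The first three sections fix the terms, and Section IV states the results.

## I. Labeling Problems and Discrete Relaxation

Let $D$ be a finite set of labels. A *language* $\Gamma$ is a finite set of functions $f:D^k\to[0,1]$, where the arity $k$ may depend on $f$. A relation is identified with its indicator function. A *problem* $I$ over $\Gamma$ consists of:

1) a finite set of nodes;
2) finitely many constraints $c$, each applying some $f_c\in\Gamma$ to distinct nodes $v_1,\dots,v_k$; and
3) weights $w_c>0$ with $\sum_c w_c=1$.

Every node is assumed to occur in a constraint. An *assignment* $\lambda$ gives each node a label. Its value is $\sum_c w_cf_c(\lambda(v_1),\dots,\lambda(v_k))$, and the largest value is $\mathrm{opt}(I)$. When $\Gamma$ consists of relations, $I$ is *satisfiable* if $\mathrm{opt}(I)=1$. Measurements at individual nodes enter as constraints of arity one.

Discrete relaxation of order $r$ keeps, for each set of at most $r$ nodes, the assignments that violate no constraint inside the set. It discards an assignment when one of its restrictions has been discarded, or when it involves fewer than $r$ nodes and has no surviving extension to some further node. A set of relations has *bounded width* if, for some $r$, the lists become empty on every unsatisfiable problem. (In this definition a node may be repeated within a constraint.) Two-coloring, clauses with two literals, and Horn clauses of bounded length have bounded width. Three-coloring and parity equations in three variables do not.

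We also need two standard convex relaxations [21].

*Definition 1.1:* A *fractional solution* of $I$ consists of probability distributions $\pi_v$ on $D$ and $\mu_c$ on $D^k$ such that the $i$th marginal of $\mu_c$ is $\pi_{v_i}$. It is a *vector solution* if there are Euclidean vectors $u_{v,a}$ with

$$u_{v_i,a}\cdot u_{v_j,b}=\mu_c\{t:t_i=a,\ t_j=b\}\qquad\text{for all }c,i,j,a,b. \tag{1}$$

The maximum of $\sum_c w_c\,f_c\cdot\mu_c$ is denoted by $\mathrm{lp}(I)$ over fractional solutions, and by $\mathrm{sdp}(I)$ over vector solutions. □

## II. Continuous Relaxation Schemes

As in [12], an *object* has finitely many labels, carrying nonnegative weights that sum to one. The state of a finite group of objects is therefore a point in a product of simplices. A real number confined to a bounded interval is, after rescaling, an object with two labels.

*Definition 2.1:* A *scheme* for $\Gamma$ consists of the following, none of which depends on the problem.

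1) A product of simplices $X$, the state space of a node.
2) For each $f\in\Gamma$, a product of simplices $Y_f$, the state space of a constraint of that kind.
3) For each $f\in\Gamma$, a $C^1$ vector field $S_f$ on $X^k\times Y_f$, the local support.
4) A *readout*. One seed is drawn from a finite probability space. Each node then independently draws a label in $D$, from a distribution determined by the seed and its own state. □

Given a problem, a *labeling* $\bar p$ specifies the states of all nodes and constraints. The labelings form a product of simplices $\mathbb K$. Write $z_c\in X^k\times Y_{f_c}$ for the *local state* of a constraint $c$ and its nodes. The support vector is

$$\bar s(\bar p)=\sum_c w_c\,S_{f_c}(z_c),$$

where each term is added into the coordinates of $z_c$. The *value* of $\bar p$ is the expected value of the assignment produced by the readout.

*Definition 2.2:* A scheme is *symmetric* if $S_f=\nabla F_f$ for $C^2$ functions $F_f$, called its *tables*. Then $\bar s=\nabla A$, where

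$$A(\bar p)=\sum_c w_c\,F_{f_c}(z_c)$$

is the average local consistency. A symmetric scheme is *pairwise* if its tables are polynomials of degree at most two. □

In a pairwise scheme, $A$ can be written as $\sum r_{ij}(\lambda,\lambda')p_i(\lambda)p_j(\lambda')$ with symmetric coefficients. This is the functional of [12]. As there, terms with $i=j$ are permitted. The standard updating formula [23], with step $h$, is

$$p_i(\lambda):=\frac{p_i(\lambda)\,[1+h\,s_i(\lambda)]}{\sum_l p_i(l)\,[1+h\,s_i(l)]}. \tag{2}$$

Several lines of work bear on the design of such schemes. Within relaxation labeling, the convergence results of [12] and [20] concern the approach to consistent labelings, and leave aside their correctness. The idea of changing a functional in order to improve its local maxima appears, for discrete search, in [13].

Barto and Kozik [4] proved that for languages of bounded width, a semidefinite solution of value near one can be rounded to an assignment of value near one. Low-rank factorization [5] turns a semidefinite program into a local ascent process. Yau *et al.* [25] carry this out for general constraints, with a dimension that grows with the problem. For certain classes of programs, second-order critical points are known to approach the optimum as the rank increases [18], [11]. In these results, greater accuracy requires greater dimension.

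A fixed dimension is known to suffice for synchronization on spheres and orthogonal groups [16], [17], where the label at one end of an edge determines the label at the other. We know of no earlier construction of fixed dimension for all languages of bounded width, nor of a converse that covers all local functionals.

## III. Stability

A labeling is *consistent* if

$$\bar s(\bar p)\cdot(\bar q-\bar p)\le0\qquad\text{for all }\bar q\in\mathbb K.$$

Equivalently, every label of positive weight has maximal support at its object. Consistent labelings always exist, by the fixed point argument of [12, Proposition 8.4].

Consistency is a first-order condition. To state the next one, call $\xi$ a *face direction* at $\bar p$ if its components sum to zero at each object and vanish wherever $\bar p$ does.

*Definition 3.1:* A consistent labeling is *stable* if $\xi\cdot\bar s\,'(\bar p)\xi\le0$ for every face direction $\xi$, where $\bar s\,'$ is the Jacobian. It is *nondegenerate* if, in addition, the inequality is strict for $\xi\ne0$ and no label of weight zero has maximal support at its object. □

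In a symmetric scheme, every local maximum of $A$ is stable, and every nondegenerate labeling is a strict local maximum. These are the usual second-order conditions. In particular, a guarantee for stable labelings applies to every local attractor of the gradient ascent flow of [12].

## IV. Overview of Results

Call a scheme *ε-reliable* if every stable labeling of every satisfiable problem has value at least $1-\varepsilon$. Our main result is the following.

*Theorem 4.1:* For a finite set of relations $\Gamma$, these statements are equivalent.

1) $\Gamma$ has bounded width.
2) For every $\varepsilon>0$ there is an ε-reliable symmetric scheme.
3) For every $\varepsilon>0$ there is an ε-reliable pairwise scheme.
4) For every $\varepsilon>0$ there is an ε-reliable symmetric scheme with real-analytic tables, whose state spaces do not depend on $\varepsilon$ and satisfy $\dim X\le4|D|$ and $\dim Y_R\le4|R|$.

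The schemes in 3) and 4) can be chosen to remain ε-reliable under all sufficiently small $C^2$ changes of their tables.

If $\Gamma$ does not have bounded width, there are $\gamma>0$ and one satisfiable problem on which every symmetric scheme has a stable labeling of value at most $1-\gamma$. For each choice of state spaces, and an open dense set of tables in the $C^2$ norm, this labeling can be taken to be a strict local maximum of $A$.

The reliable schemes can be run with the standard formula.

*Corollary 4.2:* Take a scheme as in 3) or 4), and a satisfiable problem. For all sufficiently small $h>0$, iteration (2) converges from almost every initial labeling to a labeling of value at least $1-\varepsilon$. If there are $m$ constraints of equal weight, the readout of the limit satisfies all of them with probability at least $1-m\varepsilon$.

Thus in 4), exact solutions are obtained by adjusting numerical parameters, without adding labels. When the constraints are graded or cannot all be satisfied, the dichotomy is replaced by a quantitative statement.

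*Theorem 4.3:* Let $\Gamma$ be any language, let $\alpha>0$, and let $\beta$ be real.

a) The inequality $\mathrm{opt}(I)\ge\alpha\,\mathrm{lp}(I)-\beta$ holds for all $I$ if and only if, for every $\varepsilon>0$, there is a scheme, symmetric or not, whose *consistent* labelings on every $I$ have value at least $\alpha\,\mathrm{opt}(I)-\beta-\varepsilon$.

b) The inequality $\mathrm{opt}(I)\ge\alpha\,\mathrm{sdp}(I)-\beta$ holds for all $I$ if and only if, for every $\varepsilon>0$, there is a symmetric scheme whose *stable* labelings on every $I$ have value at least $\alpha\,\mathrm{opt}(I)-\beta-\varepsilon$.

In both parts, pairwise schemes suffice.

For the maximum cut problem, the best ratio that consistency can guarantee is therefore $1/2$. For stability the supremum is $0.878\ldots$ [9], [10].

Section V proves all the negative statements. Sections VI–VIII construct the schemes of Theorem 4.1. Section IX treats convergence, and Section X completes the proof of Theorem 4.3.

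## V. Splitting a Labeling Problem

A process must have stopping points even on a problem with no good assignment. We transfer them to a problem that does have one. The construction resembles that of [7], and its first-order part is related to the invariance arguments of [6]. The point here is the second-order part.

*Definition 5.1:* Given a fractional solution of $I$, the *split problem* $I'$ has a node $(v,a)$ whenever $\pi_v(a)>0$. Whenever $\mu_c(t)>0$, it has a constraint $(c,t)$ of weight $w_c\mu_c(t)$, which applies $f_c$ to $(v_1,t_1),\dots,(v_k,t_k)$. The *lift* of a labeling of $I$ gives $(v,a)$ the state of $v$, and gives $(c,t)$ the state of $c$. □

The assignment $(v,a)\mapsto a$ shows that

$$\mathrm{opt}(I')\ge\sum_c w_c\,f_c\cdot\mu_c. \tag{3}$$

*Theorem 5.2:* In any scheme, a lift has value at most $\mathrm{opt}(I)$, and the lift of a consistent labeling is consistent. If $I'$ comes from a vector solution, lifting also preserves stability and nondegeneracy.

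*Proof:* The constraint $(c,t)$ has the same local state as $c$. Hence the lift has the same value as the original labeling, and this is at most $\mathrm{opt}(I)$. The support at $(v,a)$ is $\pi_v(a)$ times the support at $v$, and the support at $(c,t)$ is $\mu_c(t)$ times that at $c$. The ordering of supports at each object is thus unchanged, which preserves consistency.

Now suppose (1) holds. For each $c$, the map sending the indicator of $\{t_i=a\}$ to $u_{v_i,a}$ is an isometry on a subspace of $L^2(\mu_c)$. After enlarging the Euclidean space, we extend it to all of $L^2(\mu_c)$. This gives vectors $u_{c,t}$, mutually orthogonal for fixed $c$, with

$$|u_{c,t}|^2=\mu_c(t),\qquad u_{v_i,a}=\sum_{t:\,t_i=a}u_{c,t}.$$

Let $\xi$ be a face direction at the lift. For each Euclidean coordinate $j$, define a face direction $\xi^j$ at the original labeling by

$$\xi^j_v=\sum_a u_{v,a}(j)\,\xi_{(v,a)},\qquad \xi^j_c=\sum_t u_{c,t}(j)\,\xi_{(c,t)}.$$

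Let $\zeta_{c,t}$ be the restriction of $\xi$ to the local state of $(c,t)$. The restriction of $\xi^j$ to the local state of $c$ is then $\sum_t u_{c,t}(j)\zeta_{c,t}$. Put $Q_c(\zeta)=\zeta\cdot S_{f_c}'(z_c)\zeta$. By orthogonality,

$$\sum_j\xi^j\cdot\bar s\,'(\bar p)\xi^j=\sum_c w_c\sum_t\mu_c(t)\,Q_c(\zeta_{c,t}).$$

The right side is the quadratic form of Definition 3.1 for the lift, so stability is preserved. If $\xi\ne0$, then some $\xi^j\neq0$, because the nonzero $u_{c,t}$ are linearly independent for each $c$. Hence nondegeneracy is preserved as well. □

*Lemma 5.3:* Fix a problem and the state spaces. The tables for which there is a nondegenerate labeling form an open dense set in the $C^2$ norm.

*Proof:* Openness follows from the implicit function theorem on the face containing the labeling, since the remaining conditions are strict inequalities.

For density, let $\bar p$ maximize $A$. Choose a smooth $\psi_f$ which, near each of the finitely many points $z_c$ with $f_c=f$, equals $|z-z_c|^2$ plus the sum of those weights that vanish at $z_c$. Replace $F_f$ by $F_f-\eta\psi_f$, with $\eta>0$ arbitrarily small. At $\bar p$, the supports of labels of positive weight are unchanged, the other supports decrease, and the quadratic form becomes negative definite on face directions. □

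*Proof of the negative statements in Theorem 4.1:* Suppose $\Gamma$ does not have bounded width. By [24, Theorem 2] (see also [2]), every fixed level of the Lasserre hierarchy is feasible for some unsatisfiable problem over $\Gamma$. Taking the level at least as large as the maximum arity $k_0$, we obtain an unsatisfiable problem with a vector solution of value one.

That problem might repeat a node within a constraint. Replace each node by $k_0|D|$ copies, and each constraint by all of its versions on distinct copies. The same distributions and vectors still satisfy (1). The new problem is unsatisfiable, since otherwise we could solve the old one by giving each node a label taken by at least $k_0$ of its copies.

We now have a problem $I$ with $\mathrm{sdp}(I)=1$ and $\mathrm{opt}(I)=1-\gamma<1$. By (3), its split problem is satisfiable. In any symmetric scheme, a maximum of $A$ on $I$ lifts to a stable labeling of value at most $1-\gamma$. Lemma 5.3 and Theorem 5.2 give the statement about strict local maxima. In particular, 2) implies 1). □

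*Proof of necessity in Theorem 4.3:* Suppose the schemes exist. Split $I$ by an optimal fractional solution, and lift a consistent labeling. The guarantee on $I'$ gives

$$\mathrm{opt}(I)\ge\alpha\,\mathrm{opt}(I')-\beta-\varepsilon\ge\alpha\,\mathrm{lp}(I)-\beta-\varepsilon .$$

For b), split by an optimal vector solution and lift a maximum of $A$. In both cases let $\varepsilon\to0$. □

As an example, let $I$ consist of the equations $x+y+z=0$ and $x+y+z=1$ modulo two, with equal weights. The uniform distributions on their solution sets have the same pair marginals, and so form a vector solution. The split problem is a solvable system of eight equations in six unknowns. Every symmetric scheme has a stable labeling of value $1/2$ on it.

*Observation 5.4:* If a pairwise scheme has $r_{ii}=0$ for every object, then every split problem has a stable labeling of value at most $\mathrm{opt}(I)$.

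*Proof:* Here $A$ is affine in the weights of each object, and so has an unambiguous maximum on $I$. Its lift is consistent and has no nonzero face direction. □

Such schemes fail even at two-coloring, where a triangle splits into a hexagon. Terms that allow an object to remain ambiguous are therefore essential to what follows.

## VI. A Test for Stable Labelings

To show that a stable labeling is good, we compare it with a good assignment. The process does not know this assignment, but it must be stable against the perturbations that the assignment suggests.

Fix an integer $d\ge1$, a number $\nu>0$, and a nonempty set $T_f\subseteq D^k$ for each $f$. A node $v$ will carry weights $p_v(a)$ and vectors $g_v(a)\in\mathbb R^d$, for $a\in D$. A constraint $c$ will carry weights $p_c(t)$ and vectors $g_c(t)\in\mathbb R^d$, for $t\in T_{f_c}$. Write a local state as $z=(p,g)$.

For $t\in T_f$, let $e_t$ be the unambiguous value of $p$ that selects $t$ at the constraint and $t_i$ at the $i$th node. Let $\sigma_{t,j}$ be the direction that adds the $j$th unit vector to $g_c(t)$ and to every $g_{v_i}(t_i)$. Define

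$$L_t\Phi=\nu\,\nabla_p\Phi\cdot(e_t-p)-\nabla_g\Phi\cdot g+\sum_{j=1}^d\nabla^2\Phi[\sigma_{t,j}], \tag{4}$$

where $\nabla^2\Phi[\sigma]$ is the second derivative in the direction $\sigma$.

*Lemma 6.1:* For each $f$, let $\Phi_f(p,g)$ be real analytic, with gradient of at most polynomial growth in $g$. Let $\delta>0$. There are $H>0$ and analytic tables on the states with all $g$-coordinates in $[-H,H]$, having the following property. For every problem, every stable labeling, and every assignment whose tuples $t_c=(\lambda(v_1),\dots,\lambda(v_k))$ lie in $T_{f_c}$,

$$\sum_c w_c\,L_{t_c}\Phi_{f_c}(z_c)\le\delta. \tag{5}$$

There are also quadratic tables with this property, which use additional two-label objects at each constraint. In both cases the property survives sufficiently small $C^2$ changes of the tables.

*Proof:* We suppress $f$. Put $F=\Phi-\eta\sum\cosh x$, summed over all $g$-coordinates $x$ of the local state. Since

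$$L_t(-\cosh x)\ge x\sinh x-\cosh x\ge-1,$$

a small $\eta>0$ gives $L_tF\ge L_t\Phi-\delta/2$. By the growth assumption, we may choose $H$ so that, within the box, $\operatorname{sign}(x)\,\partial F/\partial x\le-1$ whenever $|x|=H$.

Consider a table $\tilde F(z,y)$, where $y$ is the state of any additional objects at the constraint. Call it *τ-close* to $F$ if two conditions hold at every point where $y$ is consistent with the support $\nabla_y\tilde F$:

1) $|\nabla_z\tilde F-\nabla F|<\tau$;
2) each $\sigma_{t,j}$ can be completed, by a face direction at $y$, to a direction $\tilde\sigma_{t,j}$ with $|\nabla^2\tilde F[\tilde\sigma_{t,j}]-\nabla^2F[\sigma_{t,j}]|<\tau$.

Of course $F$ is τ-close to itself.

First we show that τ-close tables satisfy (5) when $\tau$ is small. At a stable labeling each $y_c$ is consistent for its own table, since it occurs in no other term of $A$. For $\tau<1$, consistency and the choice of $H$ force every $g$-coordinate into the open interval. Hence $\nabla_gA=0$. Consistency also shows that moving all the $p$-coordinates toward the assignment does not increase $A$ to first order. Finally, for fixed $j$, the directions $\tilde\sigma_{t_c,j}$ agree at shared nodes, because they come from one assignment. Together they form a face direction, along which the second derivative of $A$ is nonpositive. Adding these facts gives

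$$\sum_c w_c\,L_{t_c}F(z_c)\le C\tau,$$

where $C$ is independent of the problem. We take $C\tau\le\delta/2$.

Next, being τ-close is an open condition. Otherwise there are tables $\tilde F_n$ converging in $C^2$ to a τ-close table $\tilde F$, and failing the conditions at points $(z_n,y_n)\to(z,y)$. Then $y$ is consistent for $\tilde F$, so 1) and 2) hold there. A face direction at $y$ is a face direction at $y_n$ for large $n$. By continuity, 1) and 2) hold for $\tilde F_n$ at $(z_n,y_n)$, a contradiction.

It remains to find a quadratic table that is τ-close. Approximate $F$ in $C^2$ by a polynomial, and write that polynomial as a finite sum of univariate polynomials of linear forms. In each summand, approximate the second derivative by a step function and integrate twice. This gives $C^1$ piecewise quadratic functions whose first derivatives and one-sided second derivatives are as accurate as we wish. Using $x_+^2=x^2-(-x)_+^2$, we can write their sum as

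$$F_0(z)-\sum_n(\ell_n(z))_+^2 .$$

Here $F_0$ is quadratic, the $\ell_n$ are affine, and there is one term for each breakpoint of each summand. Set

$$\tilde F(z,y)=F_0(z)-\sum_n(\ell_n(z)+y_n)^2,\qquad 0\le y_n\le H',$$

with $H'>\max|\ell_n|$. Consistency of $y$ means $y_n=(-\ell_n(z))_+$. At such a point $\nabla_z\tilde F$ is the gradient of the piecewise quadratic function, which gives 1).

Complete $\sigma$ by moving $y_n$ at rate $-\nabla\ell_n\cdot\sigma$ if $\ell_n(z)<0$, and leaving it fixed otherwise. The motion of $y$ is a face direction, and

$$\nabla^2\tilde F[\tilde\sigma]=\nabla^2F_0[\sigma]-2\sum_{n:\,\ell_n(z)\ge0}(\nabla\ell_n\cdot\sigma)^2 .$$

This is the sum of one-sided second derivatives of the summands along $\sigma$, which gives 2). □

## VII. A Functional with a Fixed Number of Labels

Let $\Gamma$ have bounded width. We discard empty relations, which occur in no satisfiable problem. Among the maps $D\to D$ that preserve all the relations, choose one with smallest image, and restrict $D$ and $\Gamma$ to that image. Satisfiable problems remain satisfiable, and a tuple that satisfies a restricted relation satisfies the original one. It is therefore enough to treat the restricted language.

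By [4, Theorems 3.3 and 3.7], its relations are preserved by a ternary operation $o_3$ and a quaternary operation $o_4$ such that $o_3(a,a,a)=a$ and

$$o_3(b,a,a)=o_3(a,b,a)=o_3(a,a,b)=o_4(b,a,a,a)=\dots=o_4(a,a,a,b). \tag{6}$$

These operations are used only in the readout.

In Section VI take $T_R=R$, $\nu=1$, and $d=3$. Write $x_v(a)=(p_v(a),g_v(a))\in\mathbb R^4$, and similarly $x_c(t)$. When the argument of $x$, $p$, or $g$ is a set, we mean the sum over its elements. For a parameter $\kappa>0$, define

$$N=\sum_{i,a}\big|x_{v_i}(a)-x_c(\{t\in R:t_i=a\})\big|^2,$$

$$U_t=\frac{|g_c(t)|^2}{p_c(t)+\kappa}-6\log(p_c(t)+\kappa).$$

For each pair of distinct subsets $B,B'$ of $R$, put

$$q_{BB'}=p_c(B\,\triangle\,B'),\qquad \rho_{BB'}=|g_c(B)-g_c(B')|^2+\kappa,$$

$$V_{BB'}=q_{BB'}\,\rho_{BB'}^{-1/4}-\log\rho_{BB'}.$$

The functional is

$$\Phi_R=-\frac N\kappa-\sum_tU_t-2\sum_{\{B,B'\}}V_{BB'}. \tag{7}$$

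The first term asks a constraint to agree with its nodes. The second asks a tuple of little weight to have a short vector. The third asks two sets of tuples to have different vector sums, unless the tuples on which they differ have little weight. We measure failure in these three respects by the nonnegative function

$$\Psi=\frac N\kappa+\sum_t\frac{|g_c(t)|^2}{p_c(t)+\kappa}+\sum_{\{B,B'\}}q_{BB'}\,\rho_{BB'}^{-1/4}.$$

Let $n_0$ bound $|D|$, the arities, and the sizes $|R|$. Put $C_0=6(n_0+4^{n_0})$. It is essential that $C_0$ does not depend on $\kappa$.

*Proposition 7.1:* For every $t^*\in R$ and every local state, $L_{t^*}\Phi_R\ge\Psi-C_0$.

*Proof:* Write $L=L_{t^*}$. Each difference occurring in $N$ is constant along every $\sigma_{t^*,j}$, and the first-order part of $L$ sends it to its negative. Thus $LN=-2N$.

For $U_t$, abbreviate $p=p_c(t)$, $g=g_c(t)$, and $P=p+\kappa$. Let $\chi$ be 1 if $t=t^*$ and 0 otherwise. Then

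$$LU_t=(\chi-p)\left(-\frac{|g|^2}{P^2}-\frac6P\right)-\frac{2|g|^2}{P}+\frac{6\chi}{P}\le6-\frac{|g|^2}{P}.$$

For $V_{BB'}$, drop the subscripts and put $y=g_c(B)-g_c(B')$. Now let $\chi$ indicate whether $t^*\in B\triangle B'$. On functions of $q$ and $y$,

$$L=(\chi-q)\,\partial_q-y\cdot\nabla_y+\chi\,\Delta_y .$$

We have $-y\cdot\nabla\rho^{-1/4}\le\frac12\rho^{-1/4}$ and $y\cdot\nabla\log\rho\le2$. In three dimensions,

$$\Delta\rho^{-1/4}=\rho^{-5/4}\left(-\frac32+\frac{5|y|^2}{4\rho}\right)\le0,\qquad \Delta\log\rho=\frac6\rho-\frac{4|y|^2}{\rho^2}\ge\frac2\rho .$$

Therefore

$$LV\le-\tfrac12q\rho^{-1/4}+2+\chi\left(\rho^{-1/4}-\frac2\rho\right)\le3-\tfrac12q\rho^{-1/4}.$$

Substituting the three estimates in (7) proves the proposition. □

Take either kind of table supplied by Lemma 6.1, with $\delta=1$, and apply (5) to a satisfying assignment. We conclude that at every stable labeling of every satisfiable problem,

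$$\sum_c w_c\,\Psi(z_c)\le C_0+1. \tag{8}$$

## VIII. Reading Out the Labels

We now show that (8), with $\kappa$ small, determines a nearly correct assignment. The random thresholds and shifts are adapted from [14] and [4]. In [4], different sets of labels are told apart by orthogonality of semidefinite vectors. Here the last term of $\Psi$ serves that purpose.

We first state the combinatorial theorem that we need. Consider a finite simple graph without isolated vertices. Each vertex $x$ carries a nonempty subset $S_x$ of a finite set $\Lambda$. Each edge carries a relation $S_{xy}\subseteq S_x\times S_y$ that projects onto both factors, and $S_{yx}$ is its converse. For $B\subseteq S_x$ and a walk $P$ starting at $x$, let $B+P$ be the image of $B$ under the successive relations along $P$. A step $(x,y)$ is *reversible at* $B$ if $B+(x,y)+(y,x)=B$. The system is *weak Prague* if:

(W1) whenever $B+(x,y)+P=B$ for a walk $P$ from $y$ to $x$, the step $(x,y)$ is reversible at $B$;

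(W2) whenever $B+P_1+P_2=B$ for closed walks $P_1,P_2$ at $x$, we have $B+P_1=B$.

*Theorem 8.1 (Barto and Kozik [3], [4]):* Suppose $\Lambda$ carries operations $o_3,o_4$ satisfying (6) and $o_3(a,a,a)=a$. In a weak Prague system one can choose $a_x\in\Lambda$ at every vertex so that, on every edge, $(a_x,a_y)$ lies in the closure of $S_{xy}$ under these operations.

Appendix A derives this form from the statements in [4].

Fix $\varepsilon>0$, and put $\Psi_0=(C_0+1)/\varepsilon$ and $r_0=\lceil n_0/\varepsilon\rceil$. Let $J$ be a large integer, depending only on $n_0$ and $\varepsilon$. Set

$$\theta_1=1/J,\qquad\theta_{r+1}=\theta_r^8,\qquad\kappa=\theta_{r_0+1}.$$

The seed is a pair $(r,\omega)$, uniform on $\{1,\dots,r_0\}\times\{0,1/J,\dots,(J-1)/J\}$. Write $\theta=\theta_r$. The *cell* of $y\in\mathbb R^4$ is the integer vector $[y]$ with coordinates $\lfloor y_j/\theta^3+\omega\rfloor$.

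The *type* of a node state or a constraint state consists of the set $S$ of labels or tuples of weight at least $\theta/2$, together with the function $B\mapsto[x(B)]$ on subsets of $S$. Since states are bounded, there are finitely many types.

Call a local state *regular* if $\Psi\le\Psi_0$ and no $p_c(t)$ lies in $(\theta^8,\theta)$. For large $J$, the set $S_c$ is then nonempty and consists of the tuples of weight at least $\theta$. Since $\kappa\le\theta^8$, we have $N\le\Psi_0\theta^8$, and each tuple outside $S_c$ satisfies $|g_c(t)|^2\le2\Psi_0\theta^8$. For $B\subseteq D$, put $B^{(i)}=\{t\in S_c:t_i\in B\}$. It follows that

$$|x_{v_i}(B)-x_c(B^{(i)})|\le C_1\theta^4, \tag{9}$$

where $C_1$ depends only on $n_0$ and $\Psi_0$.

For large $J$, a regular state has three further properties.

a) $S_{v_i}$ is the $i$th projection of $S_c$. This is (9) for sets with one element.

b) If $B\subsetneq B'\subseteq S_c$, the cell of $B'$ has a larger first coordinate than the cell of $B$. Indeed, their weights differ by at least $\theta$.

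c) Distinct subsets $B,B'$ of $S_c$ have distinct cells. Indeed, $q_{BB'}\ge\theta$ and $\Psi\le\Psi_0$ give

$$|g_c(B)-g_c(B')|^2\ge(\theta/\Psi_0)^4-\theta^8>3\theta^6 .$$

Call a regular state *clean* if $[x_{v_i}(B)]=[x_c(B^{(i)})]$ for every $i$ and every $B\subseteq S_{v_i}$.

*Lemma 8.2:* For large $J$, a local state with $\Psi\le\Psi_0$ is clean with probability at least $1-2\varepsilon$ over the seed.

*Proof:* The $r_0$ intervals $(\theta_{r+1},\theta_r)$ are disjoint, and at most $n_0$ of them contain a weight $p_c(t)$. So regularity fails with probability at most $\varepsilon$. Given an $r$ for which the state is regular, (9) shows that a given coordinate of a given pair of cells differs with probability at most $C_1\theta+1/J$. The sum over all coordinates and pairs is at most $4n_02^{n_0}(C_1+1)/J$, which is at most $\varepsilon$ for large $J$. □

*Lemma 8.3:* For each seed there is a map from node types to $D$ which, applied to the nodes of any clean local state of any relation $R\in\Gamma$, produces a tuple in $R$.

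*Proof:* A *configuration* is a relation $R$ together with the $k$ node types and the constraint type of some clean local state of $R$. Form a graph with a vertex for each configuration and a vertex for each node type that occurs in one. Join a configuration to its $i$th node type by a path of length two, through a new vertex carrying a copy of that node type. The edge at the configuration carries $\{(t,t_i):t\in S_c\}$. The other edge carries equality on $S_{v_i}$. By a), each relation projects onto both factors.

Every vertex assigns cells to the subsets of its set $S$. This assignment is injective at configurations by c). It is injective at the other vertices by cleanness, because $B\mapsto B^{(i)}$ is injective.

We claim that every step either is reversible and preserves the cell, or strictly raises the first coordinate of the cell. This is clear for equality edges. A step toward a configuration sends $B$ to $B^{(i)}$, and is of the first kind. A step away from a configuration sends $B\subseteq S_c$ to its projection $\tilde B$, whose cell is that of $\tilde B^{(i)}\supseteq B$. If this inclusion is an equality, the step is of the first kind. Otherwise it is of the second kind, by b).

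If a closed walk returns a set to itself, all of its steps must therefore be of the first kind. This proves (W1). Injectivity of cells then proves (W2).

Let $\Lambda=D^{k_0}$, with $k_0$ the maximum arity, and let $o_3,o_4$ act coordinatewise. Embed labels and tuples in $\Lambda$ by repeating their last entry. The relation $\{(t,t_i):t\in R\}$ and equality on $D$ are closed under the operations. Theorem 8.1 thus selects a label for each node type and a tuple of $R$ for each configuration, such that the $i$th entry of the tuple is the label of the $i$th node type. Types that occur in no configuration may be labeled arbitrarily. □

*Proof of the positive statements in Theorem 4.1:* Use the map of Lemma 8.3 as the readout. It does not depend on the problem. By (8), the constraints with $\Psi>\Psi_0$ have total weight at most $\varepsilon$. Each of the others is satisfied with probability at least $1-2\varepsilon$. Both schemes of Lemma 6.1, and their small perturbations, are therefore $3\varepsilon$-reliable.

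In the analytic scheme, a node has one object with $|D|$ labels and $3|D|$ objects with two labels. A constraint has the same with $R$ in place of $D$. Thus 1) implies 3) and 4), each of which implies 2). □

## IX. A Convergence Result

We next show that (2) finds stable labelings. The argument combines two standard methods, and a closely related result appears in [19].

*Proposition 9.1:* Let $A$ be real analytic near $\mathbb K$, and let $\bar s=\nabla A$. For all sufficiently small $h>0$, iteration (2) converges from every initial labeling. For almost every initial labeling the limit is stable.

*Proof:* Put $p_i(\lambda)=x_i(\lambda)^2$, so that $x$ lies in a product of spheres. Let $\hat A(x)=A(\bar p)$ and $s_i^*=\sum_\lambda p_i(\lambda)s_i(\lambda)$. The gradient of $\hat A$ on the spheres has components $2x_i(\lambda)(s_i(\lambda)-s_i^*)$. The iteration becomes

$$(Tx)_i(\lambda)=x_i(\lambda)\sqrt{\frac{1+hs_i(\lambda)}{1+hs_i^*}}.$$

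Thus $Tx=x+hW(x)\operatorname{grad}\hat A(x)$, where $W$ is diagonal with entries $\frac14+O(h)$. For small $h$, the map $T$ is a local diffeomorphism, and

$$\hat A(Tx)-\hat A(x)\ge\tfrac12\,|\operatorname{grad}\hat A(x)|\;|Tx-x| .$$

Moreover, $\hat A(Tx)=\hat A(x)$ only when $Tx=x$. For an analytic function these two conditions imply that bounded orbits converge [1]. (To apply the Euclidean statement, extend $\hat A$ off the spheres by normalizing each $x_i$.) The limit is a fixed point of $T$, and hence a critical point.

At a critical point, the derivative of $T$ is the identity plus $hW\operatorname{Hess}\hat A$. Since $W$ is positive definite, it has an eigenvalue greater than one whenever the Hessian has a positive eigenvalue. For a local diffeomorphism, the points that converge to such fixed points form a null set [15]. So for almost every start, the limit satisfies

$$\operatorname{Hess}\hat A[\zeta]=4\,\nabla^2A[x\zeta]+2\sum_{i,\lambda}(s_i(\lambda)-s_i^*)\,\zeta_i(\lambda)^2\le0$$

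for every tangent vector $\zeta$. Here $x\zeta$ is the coordinatewise product.

Labels of positive weight have support $s_i^*$, by criticality. Taking $\zeta$ along a label of weight zero shows that its support is at most $s_i^*$. Hence the limit is consistent. Every face direction has the form $x\zeta$, with $\zeta$ tangent and vanishing where $x$ does. Hence the limit is stable. □

Corollary 4.2 follows. For its last assertion, the expected number of violated constraints is at most $m\varepsilon$.

## X. Generalization to Graded Constraints

It remains to construct the schemes of Theorem 4.3. We use a quadratic penalty, as in [25], and adapt the rounding method of Raghavendra and Steurer [22]. Take $T_f=D^k$.

For a), omit the vectors $g$. Let $G$ list the weights $p_{v_i}(a)$, and let $M(\mu)$ list the marginals of $\mu$. For b), let $G$ be the Gram matrix of the vectors $g_{v_i}(a)/\sqrt d$, and let $M(\mu)$ be the matrix on the right of (1). In both cases $M$ is linear. Write $\mathrm{rel}$ for $\mathrm{lp}$ or $\mathrm{sdp}$, respectively, and define

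$$E=G-M(p_c),\qquad\Phi_f=f\cdot p_c-K|E|^2,$$

where $K>0$ and $|E|^2$ is the sum of the squared entries.

*Lemma 10.1:* Given $K$ and $\eta>0$, there are quadratic tables (for a suitable $d$ in case b)) such that

$$\sum_c w_c\,\Phi_{f_c}(z_c)\ge\mathrm{opt}(I)-\eta$$

for every $I$, at every consistent labeling in case a), and at every stable labeling in case b).

*Proof:* In case a), use $\Phi_f$ itself as the table. Its derivative in the direction $e_t-p$ is

$$f(t)-f\cdot p_c+2K|E|^2\ge f(t)-\Phi_f .$$

Sum over the tuples of an optimal assignment, and use consistency.

In case b), take $\nu=2$. Let $M_t$ be the value of $M$ at the point mass on $t$. Then $L_tG=2M_t-2G$ and $L_tM(p_c)=2M_t-2M(p_c)$, so $L_tE=-2E$. The squared norms of the derivatives of $G$ along the $\sigma_{t,j}$ sum to at most $4k\operatorname{tr}G/d$. Hence

$$L_t\Phi_f\ge2(f(t)-f\cdot p_c)+4K|E|^2-\frac{8Kk}{d}\operatorname{tr}G .$$

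Since $\operatorname{tr}G=k+\operatorname{tr}E\le2k|D|(1+|E|^2)$, a large $d$ gives $L_t\Phi_f\ge2(f(t)-\Phi_f)-\eta$. Apply Lemma 6.1 with $\delta=\eta$. □

*Lemma 10.2:* For $0<\eta<1$ there is $\delta>0$, depending only on $\Gamma$ and $\eta$, with the following property. If the nodes of $I$ carry states, and the constraints carry distributions $\mu_c$ with $|G_c-M(\mu_c)|\le\delta$, then

$$\mathrm{rel}(I)\ge\sum_c w_c\,f_c\cdot\mu_c-2\eta .$$

*Proof:* Implied constants depend only on $\Gamma$. Let $\tilde\mu_c$ be the mixture of $\mu_c$, with weight $1-\eta$, and the uniform distribution, with weight $\eta$.

Consider case b). Put $u_{v,a}=g_v(a)/\sqrt d$ and $\pi_v(a)=|u_{v,a}|^2/\sum_b|u_{v,b}|^2$. With a new orthogonal unit vector $u_0$, set

$$u'_{v,a}=u_{v,a}+\pi_v(a)\Big(u_0-\sum_bu_{v,b}\Big).$$

Then $\sum_au'_{v,a}=u_0$ and $u'_{v,a}\cdot u_0=\pi_v(a)$. Expanding the inner products shows that the Gram matrix at each constraint is still $M(\mu_c)+O(\delta)$.

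Let $Z_0$ be the matrix of second moments of the indicators of the events $\lambda(v)=a$, for a uniformly random assignment $\lambda$. Put $Z=(1-\eta)\operatorname{Gram}(u')+\eta Z_0$. Every block $(v,v')$ of $Z$ has row sums $\tilde\pi_v=(1-\eta)\pi_v+\eta/|D|$.

Replace each diagonal block by $\operatorname{diag}\tilde\pi_v$. This adds symmetric blocks of size $O(\delta)$ with zero row sums. Now $Z_0$ dominates the block diagonal matrix whose blocks are $1/|D|$ times the projection onto vectors of sum zero. So $Z$ remains positive semidefinite for small $\delta$.

The restriction $Z_c$ to a constraint is in the range of $M$. It is the image of the signed measure

$$t\mapsto\prod_i\tilde\pi_{v_i}(t_i)+\sum_{i<j}\Big(Z_{(v_i,t_i),(v_j,t_j)}-\tilde\pi_{v_i}(t_i)\tilde\pi_{v_j}(t_j)\Big)\prod_{l\ne i,j}\tilde\pi_{v_l}(t_l).$$

Since $Z_c=M(\tilde\mu_c)+O(\delta)$, we can change $\tilde\mu_c$ by $O(\delta)$ so that its image is exactly $Z_c$. The result has total mass one, and is nonnegative for small $\delta$. We obtain a vector solution, with a loss of at most $\eta+O(\delta)$ in value.

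In case a), take $\pi_v=p_v$. The marginals $\tilde\pi_{v_i}$ are those of a product measure, and the same final correction applies. □

*Lemma 10.3:* Suppose $\mathrm{opt}(I)\ge\alpha\,\mathrm{rel}(I)-\beta$ for all $I$, and let $\eta,\delta$ be as in Lemma 10.2. On any compact set of node states there is a readout under which every local state with $|E|\le\delta/2$ gives $f$ an expected value of at least

$$\alpha\,f\cdot p_c-\beta-(2\alpha+1)\eta .$$

*Proof:* Partition the node states into finitely many classes, so that replacing states by representatives of their classes changes $G$ by at most $\delta/2$. A function $f$ together with a $k$-tuple of classes is *admissible* if $|G-M(\mu)|\le\delta$ at the representatives for some distribution $\mu$. Let $\phi$ be the largest $f\cdot\mu$ among these $\mu$.

Take any probability distribution on the admissible tuples. Form a problem with $n$ numbered nodes for each class. Spread the mass of each admissible tuple evenly over its versions with distinct node numbers. By Lemma 10.2 and the hypothesis, some assignment has value at least $\alpha(\mathbb E\phi-2\eta)-\beta$.

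Associate with each class the empirical distribution of labels on its $n$ nodes. Independent sampling from these distributions loses at most $k_0^2/n$, which is at most $\eta$ for a fixed large $n$. There are finitely many rules of this form. By the minimax theorem, one distribution on the rules achieves at least $\alpha\phi-\beta-(2\alpha+1)\eta$ on every admissible tuple. We use it as the seed. A local state with $|E|\le\delta/2$ gives an admissible tuple with $\phi\ge f\cdot p_c$. □

*Proof of sufficiency in Theorem 4.3:* Choose $\eta$, then $\delta$ by Lemma 10.2, and then $K$ with $\alpha(1-K\delta^2/4)\le\beta$. Take the tables of Lemma 10.1 and the readout of Lemma 10.3.

At every local state, the expected value of $f$ is at least $\alpha\Phi_f-\beta-(2\alpha+1)\eta$. If $|E|\le\delta/2$, this follows from Lemma 10.3. Otherwise the bound is negative, by the choice of $K$. Summing over the constraints gives a value of at least $\alpha\,\mathrm{opt}(I)-\beta-(3\alpha+1)\eta$. □

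## XI. Summary and Conclusions

Hummel and Zucker asked how to tell a poor design from a limitation of relaxation labeling. For symmetric schemes that must work on every graph, the answer depends only on the constraints. If they have bounded width, substantially wrong stable labelings can be designed away. If they do not, no choice of labels, auxiliary objects, or order of compatibility removes them. Neither conclusion uses an assumption from complexity theory.

The proofs also separate two levels of the theory. Consistency has the strength of the basic linear program, even with nonsymmetric supports. Stability in symmetric schemes has the strength of the basic semidefinite program.

Several questions remain. Our parameter $\kappa$ is doubly exponentially small in $1/\varepsilon$, and we have no bound on the number of iterations. We obtain pairwise compatibilities and a fixed number of labels in separate schemes, and do not know whether both can be had at once. We also do not know which languages admit $\varepsilon=0$. Finally, the negative results do not cover restricted families of graphs, such as grids, or tables that depend on the surrounding graph. Nor do they cover nonsymmetric processes that keep moving when a problem has no solution. Such processes may have a larger domain of success.

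## Appendix A
## Closure of a Weak Prague System

Let $\bar S_x$ and $\bar S_{xy}$ be the closures under $o_3,o_4$. Each $\bar S_{xy}$ projects onto $\bar S_x$ and $\bar S_y$. By [4, Theorem 3.7], the closed relations form a language of bounded width. By [4, Lemma 5.4 and Theorem 5.5], a weak Prague system over such a language has a solution. Theorem 8.1 therefore follows once the closed system is known to be weak Prague. This too is due to Barto and Kozik, and we include the argument for convenience.

In the original system, let $P$ be a closed walk at $x$, and let $a\in S_x$. The sets $\{a\}+nP$ are eventually periodic in $n$. By (W2) they are eventually equal to one set $B$. By (W1) every step along $P$, starting from $B$, is reversible. Following $P$ backward from $B$ thus returns $B$, and so $a\in B$.

Suppose $P=P_1+P_2$, with both walks closed. By (W2), $a\in\{a\}+nP+P_1$ for all large $n$. Applying the operations along the walk shows that the same holds in the closed system, for every $a\in\bar S_x$. So $\bar B+P_1+P_2=\bar B$ implies $\bar B\subseteq\bar B+P_1$. Exchanging the two walks gives $\bar B+P_1\subseteq\bar B+P_1+P_2=\bar B$. This proves (W2) for the closed system.

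Now let $P$ run from $y$ to $x$, and put $P'=P+(x,y)$. If $(a,b)\in S_{xy}$ and $n$ is large, then $B=\{b\}+nP'$ contains $b$, and the step $(x,y)$ is reversible at $B+P$. Hence $a\in\{b\}+nP'+P$. This again passes to the closed system. If $\bar B+(x,y)+P=\bar B$ and $b\in\bar B+(x,y)$, then $\{b\}+nP'+P\subseteq\bar B$. So every $a$ with $(a,b)\in\bar S_{xy}$ lies in $\bar B$. This proves (W1). □

## Appendix B
## Glossary of Symbols

| Symbol | Meaning |
|---|---|
| $A$ | Average local consistency (Section II). |
| $D$, $\Gamma$ | Label set and language (Section I). |
| $F_f$, $S_f$ | Table and local support for constraints of kind $f$ (Section II). |
| $I'$ | Split problem (Section V). |
| $\mathbb K$ | Space of labelings (Section II). |
| $L_t$ | Test operator associated with the tuple $t$ (Section VI). |
| lp, sdp | Values of the convex relaxations (Section I). |
| $p$, $g$ | Weights and auxiliary vectors (Section VI). |
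| $X$, $Y_f$ | State spaces of a node and of a constraint (Section II). |
| $z_c$ | Local state of a constraint and its nodes (Section II). |
| $\Phi_R$, $\Psi$, $\kappa$ | The functional, its defect measure, and its parameter (Section VII). |
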